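# Guidance Strength in Weighted Diffusion Posterior Sampling: A Sharp Mean-Field Stability Window

Claude

*Autonomous unpublished manuscript*

## Abstract

When the score is exact, a weighted-particle diffusion sampler can shift the likelihood gradient between its drift and its weights without changing its output. Chen et al. (2025) describe this freedom by a guidance strength $\eta$. Their sampler AFDPS has $\eta=1$, their form of the Feynman–Kac corrector has $\eta=0$, and they ask how the effect of score error depends on $\eta$. We answer this question for worst-case $L^2$ score errors, in continuous time and in the infinite-particle limit, for smooth priors and likelihoods whose log-derivatives of order two and higher are bounded.

In dimension at least three, with the likelihood annealed from zero, an explicit constant determines up to a factor of four the squared score error at which the total variation error can reach $1/2$. This holds for each instance. If in addition the negative log-likelihood is unbounded and the annealing is monotone, the reverse-SDE sampler with constant $\eta$ is stable if and only if $0\le\eta\le1$. Outside this window, arbitrarily small score errors produce total variation error arbitrarily close to one. Inside it, for linear problems with Gaussian noise, the tolerable error decays exponentially in $(1-\eta)T^2$, where $T$ is the largest noise level. A two-dimensional example exhibits the sharp exponent with learned scores whose Lipschitz constants do not grow with $T$.

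## 1 Introduction

A pre-trained diffusion model can serve as the prior $\pi$ of a Bayesian inverse problem. The task is then to sample the posterior $q\propto\pi e^{-\mu}$, where $\mu$ is the negative log-likelihood. Two kinds of methods are relevant here.

1. *Guidance methods* add an approximate likelihood gradient to the reverse diffusion (Chung et al., 2023). They are generally biased even with the exact score, and the guidance strength is tuned empirically.
2. *Weighted-particle methods* attach weights that remove this bias as the number of particles grows (Wu et al., 2023; Skreta et al., 2025). The Approximation-Free Diffusion Posterior Sampler (AFDPS) of Chen et al. (2025) is of this kind.

Chen et al. prove that the SDE version of AFDPS is stable under $L^2$ score error. In the closing remark of their Appendix B, they embed it in a family indexed by a guidance strength $\eta\in\mathbb R$. All members return the posterior when the score is exact. They suggest tuning $\eta$ on difficult problems, and leave open how the gap between the exact-score and learned-score dynamics depends on $\eta$.

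Their proof does not extend to $\eta\ne1$. It uses the fact that AFDPS returns the exact posterior of the learned prior. For other $\eta$ this fails, and the learned score appears inside an exponential weight, which an $L^2$ bound does not obviously control. Related work is discussed in Appendix A.

**Our Contributions.** All results concern the continuous-time, infinite-particle dynamics under Assumptions 2.1 and 2.2.

- We find an explicit amplification constant $K$ and prove **upper and lower bounds for each instance** (Theorem 4.1). In dimension $n\ge3$, with annealing from zero, they locate the critical squared score error within a factor of four. The family covered includes the small-step form of the ODE-with-corrector version of AFDPS.
- We show that **the Feynman–Kac corrector and AFDPS are the two endpoints of the stability window** for the reverse SDE, when $n\ge3$, $\mu$ is unbounded and the annealing increases from zero (Theorem 4.3). Raising $\eta$ to $1$ during a run also destroys stability, even if $\eta$ never leaves $[0,1]$.
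- We compute $K$ for linear problems and give an **exponential separation between AFDPS and every constant $\eta\in[0,1)$**, using a Gaussian prior on $\mathbb R^2$ and uniformly Lipschitz scores (Section 5).

## 2 Preliminaries

### 2.1 Inverse Problems

Let $\pi$ be a density on $\mathbb R^n$. We normalize the negative log-likelihood by $\inf\mu=0$ and write
$$Z=\int\pi e^{-\mu},\qquad q=Z^{-1}\pi e^{-\mu}.$$

**Assumption 2.1 (Likelihood).** The function $\mu$ is smooth, and each of its derivatives of order at least two is bounded.

### 2.2 Diffusion Priors

Like Chen et al., we use the variance-exploding diffusion with largest noise level $T$. We measure time by the variance removed. With $S=T^2$ and $0\le t\le S$, set
$$p_t=\pi*\mathcal N(0,(S-t)I),\qquad s_t=\nabla\log p_t .$$
Thus $p_0$ is the noisiest law, $p_S=\pi$, and $\partial_tp_t=-\frac12\Delta p_t$.

**Assumption 2.2 (Prior).** The prior has a finite second moment. The function $\log p_t(x)$ is smooth on $[0,S]\times\mathbb R^n$, and each of its $x$-derivatives of order at least two is bounded there.

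This covers nondegenerate Gaussians, and every compactly supported law convolved with a Gaussian of any positive variance.

A learned score $\phi_t(x)$ is *admissible* if it is continuous and is Lipschitz in $x$, uniformly in $t$.

## 3 Methodology

### 3.1 A Family of Weighted Samplers

Fix a noise ratio $\nu>0$ and put $\bar\nu=(1+\nu)/2$. Fix a smooth annealing curve $\alpha_t\in[0,1]$ with $\alpha_S=1$, and a smooth guidance schedule $\eta_t\in\mathbb R$. A particle moves by
$$dX_t=\big(\bar\nu\phi_t-\nu\eta_t\alpha_t\nabla\mu\big)(X_t)\,dt+\sqrt\nu\,dB_t, \tag{3.1}$$
and its log-weight grows at the rate
$$W_t=\nu(\eta_t-\tfrac12)\big(\alpha_t^2|\nabla\mu|^2-\alpha_t\Delta\mu\big)-\big(\bar\nu-\nu(1-\eta_t)\big)\alpha_t\,\phi_t\cdot\nabla\mu-\alpha_t'\mu. \tag{3.2}$$
The infinite-particle output is the measure
$$Q^\phi(E)=\int p_0(x)e^{-\alpha_0\mu(x)}\,\mathbb E_x\Big[e^{\int_0^SW_t(X_t)dt}\,\mathbf 1\{X_S\in E\}\Big]dx. \tag{3.3}$$
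When $Q^\phi$ is finite, $\widehat q^{\,\phi}$ denotes its normalization. We start from the exact law $p_0$ in order to isolate the score error.

| Parameters | Sampler in Chen et al. (2025) |
|---|---|
| $\nu=1$, constant $\eta$ | the family derived in their Appendix B |
| $\nu=1$, $\eta=1$ | AFDPS-SDE |
| $\nu=1$, $\eta=0$ | their adaptation of the Feynman–Kac corrector of Skreta et al. |
| $\eta=\frac12$ | the formal small-step limit of AFDPS-ODE, with corrector time $\frac\nu2dt$ per step $dt$ |

### 3.2 Removing the Score from the Weights

The two schedules will enter only through
$$\lambda_t=\frac{2\nu}{1+\nu}(1-\eta_t)\alpha_t .$$
Define
$$U_t=\frac{\lambda_t}2\Delta\mu-\frac{\lambda_t^2}2|\nabla\mu|^2-\lambda_t'\mu,\qquad b^\phi_t=\bar\nu\phi_t+\frac{1-\nu}2\lambda_t\nabla\mu,\qquad r_t=p_te^{-\lambda_t\mu}.$$
For a drift $b$, let $dY_t=b_t(Y_t)dt+\sqrt\nu\,dB_t$ and set
$$\Phi_t^b[\rho_0](E)=\int\rho_0(x)\,\mathbb E_x\Big[e^{\int_0^tU_\tau(Y_\tau)d\tau}\,\mathbf 1\{Y_t\in E\}\Big]dx .$$

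**Lemma 3.1 (Score-free weights).** Under Assumptions 2.1 and 2.2, every admissible $\phi$ satisfies
$$Q^\phi=e^{-(1-\lambda_S)\mu}\,\Phi_S^{b^\phi}[r_0].$$
For the exact score, $\Phi_t^{b^s}[r_0]=r_t$, and hence $Q^s=Zq$.

The proof is in Appendix B. In this representation the learned score affects the law of the path, but the weight of a given path is fixed. The supremum of that weight is
$$K=\Big(\sup_xe^{-(1-\lambda_S)\mu(x)}\Big)\exp\Big(\int_0^S\overline U_t\,dt\Big)\in(0,\infty],\qquad \overline U_t=\sup_xU_t(x). \tag{3.4}$$

A diffusion rarely follows a nearly maximizing path, so $K$ may look like a crude bound. Our lower bound shows that it is sharp. A small score error can gather a little mass into narrow packets. In dimension at least three, it can then carry these packets along any smooth path at almost no further $L^2$ cost.

## 4 Theoretical Analysis

We measure score error by
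$$\mathcal E(\phi)=\frac{\bar\nu^2}{2\nu}\int_0^S\!\!\int|\phi_t-s_t|^2p_t\,dx\,dt=\frac1{2\nu}\int_0^S\|b_t^\phi-b_t^s\|^2_{L^2(p_t)}dt .$$
Chen et al. assume $\sup_t\|\phi_t-s_t\|_{L^2(p_t)}\le\varepsilon$, which for $\nu=1$ gives $\mathcal E(\phi)\le\varepsilon^2T^2/2$. Let
$$\mathrm{Err}(\delta)=\sup\big\{\mathrm{TV}(\widehat q^{\,\phi},q):\ \phi\text{ admissible},\ \mathcal E(\phi)\le\delta,\ Q^\phi\text{ finite}\big\}.$$
The sampler is *stable* if $\mathrm{Err}(\delta)\to0$ as $\delta\to0$. It is *totally unstable* if $\mathrm{Err}(\delta)=1$ for all $\delta>0$. Its *critical error* is $\delta_*=\sup\{\delta\ge0:\mathrm{Err}(\delta)\le\frac12\}$. Finally, put
$$Z_0=\int p_0e^{-\lambda_0\mu},\qquad M_0=\sup_xe^{-\lambda_0\mu(x)}.$$
Both equal $1$ when $\lambda_0=0$, in particular when $\alpha_0=0$.

**Theorem 4.1 (Amplification of score error).** Suppose Assumptions 2.1 and 2.2 hold, and let $\delta>0$.

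(i) If $M_0K<\infty$, then $Q^\phi$ is finite for every admissible $\phi$, and
$$\mathrm{Err}(\delta)\le\sqrt{\delta M_0K/Z}.$$

(ii) If $n\ge3$, then
$$\mathrm{Err}(\delta)\ge\frac{\delta Z_0K}{Z+\delta Z_0K},$$
where the right side is read as $1$ if $Z_0K=\infty$. It suffices to use smooth errors $\phi-s$ that are Schwartz functions of $x$.

(iii) If $\nu=1$ and $Z_0K<\infty$, then the sampler is stable.

In particular, if $n\ge3$ and $\lambda_0=0$, then
$$\frac Z{4K}\le\delta_*\le\frac ZK. \tag{4.1}$$

The proof occupies Appendices C.1–C.3. The prior enters (4.1) only through $Z$. For $\nu=1$ and $n\ge3$, parts (ii) and (iii) give a dichotomy for all schedules: the sampler is stable if $Z_0K<\infty$ and totally unstable otherwise.

**Remark 4.2 (AFDPS is optimal within the family).** Lemma B.2 gives $M_0K\ge1$, and equality holds for $\eta\equiv1$. The prefactor $\bar\nu^2/2\nu$ in $\mathcal E$ is smallest at $\nu=1$. Hence, for $n\ge3$, no member with $\lambda_0=0$ tolerates more than four times the squared score error that AFDPS-SDE tolerates, on any instance.

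We next identify schedules for which $K$ is infinite.

**Theorem 4.3 (The stability window).** Suppose Assumptions 2.1 and 2.2 hold, $n\ge3$, and $\mu$ is unbounded.

(a) Let $\eta$ be constant, and let $\alpha$ be nondecreasing with $\alpha_0=0$. The sampler is stable if
$$\frac{\nu-1}{2\nu}\le\eta\le1,$$
and totally unstable otherwise. For $\nu=1$ the window is $[0,1]$.

(b) Let $\alpha$ and $\eta$ be arbitrary schedules. If $\alpha_t>0$ and $\eta_t<1$ at some time, and $\eta$ equals $1$ at a later time, then the sampler is totally unstable.

In each unstable case, for every $\varepsilon>0$ there is a smooth admissible $\phi$ with
$$\sup_t\|\phi_t-s_t\|_{L^2(p_t)}\le\varepsilon,\qquad \mathrm{TV}(\widehat q^{\,\phi},q)\ge1-\varepsilon. \tag{4.2}$$

The proof is in Appendix C.4. By (4.2), the failure already occurs under the time-uniform error assumption of Chen et al. The value $\eta=\frac12$ lies in the window for every $\nu$. So the continuous-time form of AFDPS-ODE, which their analysis does not cover, is stable for every positive corrector strength in the setting of (a).

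## 5 Examples

### 5.1 Linear Inverse Problems

Let $y=Ax+\mathcal N(0,\kappa^2I)$ with $A\ne0$. Then $\mu(x)=\frac12(x-x_*)^\top H(x-x_*)$, where $H=A^\top A/\kappa^2$ and $x_*$ is a least-squares solution.

**Corollary 5.1.** Suppose Assumption 2.2 holds, $n\ge3$, $\nu=1$, $\eta$ is constant and $\alpha$ is nondecreasing. For $\eta\in[0,1]$,
$$K=\exp\Big(\frac{(1-\eta)\,\bar\alpha\,T^2\|A\|_F^2}{2\kappa^2}\Big),\qquad \bar\alpha=\frac1S\int_0^S\alpha_t\,dt .$$
If $\alpha_0=0$, then (4.1) holds with this $K$. If $\alpha\equiv1$, then
$$\frac Z{4K}\le\delta_*\le\frac{\det(I+T^2H)^{1/2}}K\qquad\text{for }\eta\in[0,1],$$
and the sampler is totally unstable for $\eta<0$ and for $\eta\ge1+\kappa^2/(T^2\|A\|_{\rm op}^2)$.

For scale, the inpainting experiment of Chen et al. uses $\alpha\equiv1$, $T=8$ and $\kappa^2=0.2$. With these values, $\log K$ equals $160(1-\eta)$ per observed coordinate, and total instability holds for all $\eta\ge1+\frac1{320}$.

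### 5.2 A Separation with Uniformly Lipschitz Scores

The errors constructed for Theorem 4.1 have large Lipschitz constants. The next result shows that exponential amplification also occurs without them.

**Theorem 5.2 (Sharp exponent in the plane).** Let $\pi=\mathcal N(0,I_2)$, $\mu(x)=x_1^2/2$, $\nu=1$ and $\alpha\equiv1$. Fix a constant $\eta\in[0,1)$.

(a) Every admissible $\phi$ with $\sup_t\|\phi_t-s_t\|_{L^2(p_t)}\le\varepsilon$ satisfies $\mathrm{TV}(\widehat q^{\,\phi},q)\le\varepsilon Te^{(1-\eta)T^2/4}$.

(b) For each $0<\gamma<(1-\eta)/4$ there are $C,c>0$ such that, for all large $T$, some admissible $C$-Lipschitz $\phi$ satisfies
$$\sup_t\|\phi_t-s_t\|_{L^2(p_t)}\le e^{-\gamma T^2},\qquad \mathrm{TV}(\widehat q^{\,\phi},q)\ge1-e^{-cT^2}.$$
With the same $\phi$, AFDPS-SDE has error at most $Te^{-\gamma T^2}$.

The lower bound in (b) also holds if $p_0$ is replaced by $\mathcal N(0,T^2I_2)$ in (3.3).

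On this example, the bound in Theorem 4.1 of Chen et al. is $O(1/T)$. That bound therefore extends to no constant $\eta\in[0,1)$. Both results of this section are proved in Appendix D.

## 6 Discussion and Conclusion

Samplers that coincide under the exact score can differ greatly under a learned one. For the family (3.1)–(3.2), the worst-case difference is governed by the largest score-free path weight $K$. This gives a reason to prefer the AFDPS choice $\eta=1$, and it limits how far $\eta$ can be tuned on the strength of an $L^2$ training guarantee alone.

Our lower bounds concern worst-case errors and the infinite-particle output. They rely on rare paths, which a small ensemble may never visit, and we do not claim that trained networks make these errors. We have not determined the critical error for general instances in dimensions one and two. The order of $\mathrm{Err}(\delta)$ well below $\delta_*$, where our two bounds differ by a square root, is also left open.

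## A Related Work and Notation

### A.1 Related Work

**Weighted samplers.** The closest result is Theorem 4.1 of Chen et al. (2025), an upper bound for $\eta=\nu=1$. The freedom to exchange drift for weight is also used by Skreta et al. (2025), and by Ren et al. (2025) to reduce weight variance. Strasman et al. (2026) prove upper bounds on particle error and bias for discrete-time samplers with bounded potentials and dissipative learned scores. They include finite-particle and discretization effects, which we omit. We know of no earlier matching bounds in $\eta$ for the family above.

**Score error.** For unweighted guidance, Chidambaram et al. (2024) show that a small score error combined with sufficiently strong guidance can push samples off the support. Luo et al. (2026) show that classifier-free guidance activates error components that leave unguided marginals unchanged. Our samplers differ in being exact under the true score, and their instability begins at explicit finite values of $\eta$. Giapitzakis et al. (2026) study error accumulation without guidance. The idea of hiding score error in a region of low probability appears in Lee et al. (2022).

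**Borrowed tools.** Lemma 3.1 is a Doob-type transform, and Lemma B.1 is a form of the time-reversal identity of Crooks (1999). The upper bound applies the Girsanov argument of S. Chen et al. (2023) to a killed process, followed by a Hellinger estimate of the kind used for Bayes' rule (Sprungk, 2020). The lower bound uses the semigroup solution of Stein's equation (Barbour, 1990) and density-weighted averaging of drifts (Gyöngy, 1986). Its use of many small traps is inspired by the crushed-ice problem (Rauch and Taylor, 1975).

### A.2 Notation

For finite measures, $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity does not increase under a pushforward, or when both measures are multiplied by a function with values in $[0,1]$. For probability measures, $d_H^2(P,Q)\le\min\{2,\mathrm{KL}(P\|Q)\}$.

We use Girsanov's theorem only for drifts of linear growth, for which the stochastic exponential is a martingale (Karatzas and Shreve, 1991, Corollary 3.5.16). The letter $\xi$ denotes a standard Gaussian vector, and $\mathcal B_R$ is the open ball of radius $R$ about the origin.

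## B Proofs for Section 3

We work with the equation
$$\partial_t\rho=\tfrac\nu2\Delta\rho-\nabla\cdot(b\rho)+U\rho. \tag{B.1}$$
Since $U$ may be unbounded above, we first identify its solutions with weighted flows.

**Lemma B.1.** Let $b$ and $\rho>0$ be smooth on $[0,S]\times\mathbb R^n$ and satisfy (B.1). If $b$ and $\nabla\log\rho$ grow at most linearly, then $\Phi_t^b[\rho_0]=\rho_t\,dx$. This holds for any diffusion constant $\nu>0$, and $\rho$ need not be integrable.

*Proof.* Let $\mathbb W$ be Wiener measure on $[0,t]$ with variance $\nu$ per unit time and Lebesgue initial measure. It is invariant under time reversal, which changes the sign of Stratonovich integrals. By Girsanov's theorem, the weighted path measure defining $\Phi^b_t[\rho_0]$ has log-density
$$\log\rho_0(Y_0)+\frac1\nu\int b\circ dY-\int\Big(\frac{|b|^2}{2\nu}+\frac12\nabla\cdot b-U\Big)d\tau$$
with respect to $\mathbb W$.

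Put $l=\log\rho$ and $\tilde b=-b+\nu\nabla l$. The diffusion started from $\rho_t$ at time $t$ and run backward with drift $\tilde b$ has log-density
$$l_t(Y_t)-\frac1\nu\int\tilde b\circ dY-\int\Big(\frac{|\tilde b|^2}{2\nu}+\frac12\nabla\cdot\tilde b\Big)d\tau .$$
Now $l_t(Y_t)-l_0(Y_0)=\int\nabla l\circ dY+\int\partial_\tau l\,d\tau$, and (B.1) reads
$$\partial_\tau l=\tfrac\nu2(\Delta l+|\nabla l|^2)-b\cdot\nabla l-\nabla\cdot b+U.$$
Substitution shows that the two log-densities agree. The second path measure has marginal $\rho_t$ at time $t$. ∎

*Proof of Lemma 3.1.* Let $d$ be the drift in (3.1), and let $f_t=(\alpha_t-\lambda_t)\mu$. Since $\nu(1-\eta)\alpha=\bar\nu\lambda$, we have $d+\nu\nabla f=b^\phi$. Moreover,
$$W+\partial_tf+d\cdot\nabla f+\tfrac\nu2(\Delta f+|\nabla f|^2)=U. \tag{B.2}$$
Indeed, the coefficients on the left are as follows.

| Term | Coefficient |
|---|---|
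| $\phi\cdot\nabla\mu$ | $-\bar\nu(\alpha-\lambda)+\bar\nu(\alpha-\lambda)=0$ |
| $\mu$ | $-\alpha'+\alpha'-\lambda'=-\lambda'$ |
| $\Delta\mu$ | $-\nu(\eta-\frac12)\alpha+\frac\nu2(\alpha-\lambda)=\frac\lambda2$ |
| $\lvert\nabla\mu\rvert^2$ | $\nu(\eta-\frac12)\alpha^2-\nu\eta\alpha(\alpha-\lambda)+\frac\nu2(\alpha-\lambda)^2=-\frac{\lambda^2}2$ |

Let $P$ and $R$ be the path laws with drifts $d$ and $b^\phi$ from a common starting point. Girsanov's theorem, Itô's formula and (B.2) give
$$\log\frac{dR}{dP}=\sqrt\nu\int\nabla f\cdot dB-\frac\nu2\int|\nabla f|^2dt=f_S(X_S)-f_0(X_0)-\int(U-W)\,dt .$$
Hence $e^{\int W}dP=e^{f_0(X_0)-f_S(X_S)+\int U}dR$, which proves the first claim.

For the second, write $b^s=\frac12(s+\lambda\nabla\mu)+\frac\nu2\nabla\log r$, where $\nabla\log r=s-\lambda\nabla\mu$. Then
$$\frac{\frac\nu2\Delta r-\nabla\cdot(b^sr)+Ur}{r}=-\tfrac12(\nabla\cdot s+|s|^2)-\lambda'\mu=\partial_t\log r,$$
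and Lemma B.1 applies. ∎

**Lemma B.2.** For all $t$ and $x$, $e^{-\lambda_t\mu(x)}\le M_0\exp(\int_0^t\overline U_\tau d\tau)$. Consequently $M_0K\ge1$.

*Proof.* The function $F=e^{-\lambda\mu}$ satisfies $\partial_tF=\frac12\Delta F+UF$. Apply Lemma B.1 with zero drift and diffusion constant $1$. Bound $F_0$ by $M_0$ and $U$ by $\overline U$, and use that Brownian motion preserves Lebesgue measure. This proves the inequality. At $t=S$ it gives $e^{-\mu}\le M_0K$, and $\inf\mu=0$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1(i) and (iii)

**Part (i).** Let $Y_0\sim p_0$, and let $Y$ have drift $b^\phi$. Using independent auxiliary randomness, kill the path at time $0$ with probability $1-e^{-\lambda_0\mu(Y_0)}/M_0$. Afterwards, kill it at the rate $\overline U_t-U_t(Y_t)\ge0$. Let $\zeta$ be the lifetime, with $\zeta=\infty$ for a path that survives to time $S$. It is a stopping time once the auxiliary variables are included in the initial $\sigma$-field.

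Let $P^\phi$ be the law on the stopped $\sigma$-field $\mathcal F_{\zeta\wedge S}$. By construction,
$$P^\phi(\zeta>t,\ Y_t\in dx)=M_0^{-1}e^{-\int_0^t\overline U}\,\Phi_t^{b^\phi}[r_0](dx). \tag{C.1}$$
For $\phi=s$, Lemmas 3.1 and B.2 show that this is at most $p_t(x)dx$. The killing rule does not depend on $\phi$, so Girsanov's theorem gives
$$\mathrm{KL}(P^s\|P^\phi)=\frac1{2\nu}\,\mathbb E^s\int_0^{\zeta\wedge S}|b^\phi_t-b^s_t|^2(Y_t)\,dt\le\mathcal E(\phi).$$
By Lemma 3.1, $Q^\phi$ equals the measure (C.1) at $t=S$ times a function that is independent of $\phi$ and bounded by $M_0K$. Thus $Q^\phi$ is finite, and
$$d_H^2(Q^s,Q^\phi)\le M_0K\,\mathcal E(\phi).$$

Put $\mathsf a=\int\sqrt{q\,\widehat q^{\,\phi}}$. The squared $L^2$ distance from $\sqrt{Zq}$ to the line spanned by $\sqrt{Q^\phi}$ is $Z(1-\mathsf a^2)$. Since $\mathrm{TV}^2\le1-\mathsf a^2$,
$$Z\,\mathrm{TV}(\widehat q^{\,\phi},q)^2\le d_H^2(Q^s,Q^\phi). \tag{C.2}$$
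This proves (i).

**Part (iii).** For $\nu=1$ we have $b^\phi=\phi$. Let $k(x)$ be the KL divergence of the exact unkilled path law from the learned one, both started at $x$. The exact reverse SDE has marginals $p_t$, so $\int kp_0=\mathcal E(\phi)$. All path weights in Lemma 3.1 are at most $K$. Hence, for every $M>0$,
$$d_H^2(Q^s,Q^\phi)\le K\int r_0\min\{2,k\}\le K\Big(M\mathcal E(\phi)+2\int_{\{r_0>Mp_0\}}r_0\Big).$$
Apply (C.2), let $\delta\to0$, and then let $M\to\infty$, using $\int r_0=Z_0<\infty$. ∎

### C.2 Moving Gaussian Packets

Fix $v_*\in(0,1]$ such that $\|\nabla^2\log p_t\|+(1+|\lambda_t|)\|\nabla^2\mu\|\le1/(4v_*)$ everywhere. By Taylor's theorem, for $v\le v_*$ and $z$ in a bounded set,
$$\int(1+|x|)^4e^{2(1+|\lambda_t|)\mu(x)}\,\mathcal N(x;z,vI)\,dx\le C. \tag{C.3}$$

A *packet* is specified by a mass $m_0>0$, a smooth path $z_t$, and a smooth variance $v_t\in(0,v_*]$ with $-\nu\le v_t'\le0$. It is the function
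$$g_t=m_t\,\mathcal N(\cdot\,;z_t,v_tI),\qquad m_t=m_0\exp\int_0^t\mathbb E\,U_\tau(z_\tau+\sqrt{v_\tau}\,\xi)\,d\tau .$$

**Lemma C.1 (Drift of a packet).** The packet $g$ solves (B.1) with drift
$$b^g=z'+\frac{\nu-v'}2\nabla\log g+\psi,$$
where
$$\psi_t(x)=-v_t\int_0^1\mathbb E\,\nabla U_t\Big(z_t+\tau(x-z_t)+\sqrt{v_t(1-\tau^2)}\,\xi\Big)d\tau .$$
Moreover, $|\psi_t(x)|\le C(1+|x|+|z_t|)$ with $C$ independent of the packet.

*Proof.* Write $\langle U\rangle=m_t'/m_t$. Then $\partial_tg=-z'\cdot\nabla g+\frac{v'}2\Delta g+\langle U\rangle g$. It therefore suffices to show that $\nabla\cdot(\psi g)=(U-\langle U\rangle)g$.

Fix $t$. Let $\mathcal P_h$ be the Ornstein–Uhlenbeck semigroup with generator $\mathcal L=v\Delta-(x-z)\cdot\nabla$. The function $k=-\int_0^\infty(\mathcal P_hU-\langle U\rangle)dh$ satisfies $\mathcal Lk=U-\langle U\rangle$. Mehler's formula with $\tau=e^{-h}$ gives $\psi=v\nabla k$. Thus $\nabla\cdot(\psi g)=g\mathcal Lk$, as required. The bound follows from $|\nabla U_t(x)|\le C(1+|x|)$. ∎

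**Lemma C.2 (Superposition).** Let $g^1,\dots,g^J$ be packets with sum $G$. Suppose $G_0\le(1-\theta)r_0$ for some $\theta\in(0,1)$. Then there are a smooth admissible $\phi$, with $\phi-s$ Schwartz in $x$, and a function $u$ with $\theta\le u\le1$, such that
$$b^\phi-b^s=\sum_j\frac{g^j}{ur+G}\,(b^{g^j}-b^s),\qquad Q^\phi=Zu_Sq+e^{-(1-\lambda_S)\mu}G_S. \tag{C.4}$$
The measure $Q^\phi$ is finite. Also $\int u_Sq=\int(1-G_0/r_0)\,d\pi_*$, where $\pi_*$ is a probability measure that does not depend on the packets.

*Proof.* By the choice of $v_*$, each $g^j/r$ is Schwartz in $x$, uniformly in $t$. Put $u_0=1-G_0/r_0$ and $\tilde b=-b^s+\nu\nabla\log r$. Let $u_t(x)$ be the expectation of $u_0$ at the endpoint of the diffusion with drift $\tilde b$ and diffusion constant $\nu$, run backward from $(t,x)$ to time $0$. Then $\theta\le u\le1$. The formula for $\int u_Sq$ holds with $\pi_*$ the law of this endpoint when $x\sim q$ and $t=S$.

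All $x$-derivatives of $\tilde b$ and $u_0$ of positive order are bounded. By Kolmogorov's backward equation, $u$ is smooth, has bounded $x$-derivatives, and solves $\partial_tu=\frac\nu2\Delta u+\tilde b\cdot\nabla u$. Equivalently, $ur$ solves (B.1) with drift $b^s$.

Define $\phi$ by the first identity in (C.4), recalling that $b^\phi-b^s=\bar\nu(\phi-s)$. The coefficients $(g^j/r)/(u+G/r)$ are Schwartz, and the drifts have polynomially bounded derivatives. So $\phi-s$ is Schwartz in $x$, uniformly in $t$, and $\phi$ is admissible.

The function $\rho=ur+G$ satisfies $\rho_0=r_0$ and $b^\phi\rho=b^sur+\sum_jb^{g^j}g^j$. By linearity it solves (B.1) with drift $b^\phi$. Also $\nabla\log\rho=\nabla\log r+\nabla\log(u+G/r)$ grows at most linearly. Lemmas B.1 and 3.1 give the formula for $Q^\phi$, and (C.3) gives finiteness. ∎

**Lemma C.3 (Narrow packets are cheap).** In Lemma C.2, suppose $n\ge3$ and the packets share the variance $v_t$. Then at each time $t$,
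$$\|b^\phi_t-b^s_t\|^2_{L^2(p_t)}\le C\min\Big\{v_t^{1/4},\ v_t^{-2}\sum_jm^j_t\Big\}.$$
The constant depends on the packets only through $J$, $\theta$, and upper bounds for $m^j_t$, $|z^j_t|$ and $|(z^j_t)'|$ at that time.

*Proof.* The coefficients $g^j/\rho$ sum to at most $1$, and $|b^{g^j}-b^s|\le C(1+|x-z^j|/v)$. By Cauchy–Schwarz,
$$|b^\phi-b^s|^2\le C\sum_j\frac{g^j}\rho\Big(1+\frac{|x-z^j|}v\Big)^2 .$$
We have $pg^j/\rho\le\theta^{-1}e^{\lambda\mu}g^j$. Together with (C.3), this gives the second bound.

For the first, split the $j$-th integral at $|x-z^j|=v^{9/20}$. Inside, use $g^j/\rho\le1$ and local boundedness of $p$. The contribution is at most $Cv^{9n/20-11/10}\le Cv^{1/4}$, because $n\ge3$. Outside, Cauchy–Schwarz, (C.3) and the Gaussian tail bound give $Cv^{-2}\exp(-cv^{-1/10})\le Cv^{1/4}$. ∎

### C.3 Proof of Theorem 4.1(ii)

For a smooth path $z$, put
$$\mathcal J(z)=\int_0^SU_t(z_t)\,dt-(1-\lambda_S)\mu(z_S).$$
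We have $\sup_z\mathcal J(z)=\log K$. To see this, note that $\int\max_{|x|\le k}U_t\,dt$ increases to $\int\overline U_t\,dt$ as $k\to\infty$. By uniform continuity, piecewise constant paths nearly attain each of these integrals. Their jumps can be smoothed, and any endpoint can be reached, in arbitrarily little time.

Fix a smooth path $z$, a radius $R$, and numbers $\theta\in(e^{-\delta},1)$ and $a\in(0,1-\theta)$. The construction uses an initial variance $w$ and a final width $\sigma$, with $2\sigma^2<w$. We let $\sigma\to0$ first and then $w\to0$.

**Step 1: the initial packets.** For each $x^j\in w\mathbb Z^n\cap\mathcal B_R$, start a packet at $x^j$ with variance $w$ and mass $m_0^j=aw^nr_0(x^j)$. Put $y^j=(x^j-x)/\sqrt w$. Then
$$\frac{G_0(x)}{r_0(x)}=a\sum_jw^{n/2}\,\mathcal N(y^j;0,I)\,\frac{r_0(x^j)}{r_0(x)} .$$
Taylor expansion at $x^j$ gives $|\log(r_0(x^j)/r_0(x))|\le C(\sqrt w|y^j|+w|y^j|^2)$ for all $x$. The $y^j$ lie on a translated lattice of mesh $\sqrt w$. Over the full lattice, the Riemann sums of $\mathcal N(y;0,I)e^{\pm C(\sqrt w|y|+w|y|^2)}$ tend to $1$, uniformly in the translation.

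It follows that $G_0\le(1-\theta)r_0$ everywhere for small $w$. Moreover, as $w\to0$,
$$G_0/r_0\to a\ \text{ pointwise on }\mathcal B_R,\qquad \sum_jm_0^j\to a\int_{\mathcal B_R}r_0. \tag{C.5}$$

**Step 2: their motion.** Put $t_1=(w-2\sigma^2)/\nu$ and $v_t=w-\nu t$ on $[0,t_1]$. Extend $v$ smoothly so that $\sigma^2\le v\le2\sigma^2$ and $-\nu\le v'\le0$ on $[t_1,S]$. Take a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Set
$$z_t^j=(1-\chi(\nu t/w))\,x^j+\chi(\nu t/w)\,z_t .$$
So each packet shrinks in place and then joins the path $z$. Let $\phi$ be given by Lemma C.2.

**Step 3: the cost of carrying.** For fixed $w$, the number of packets and their paths do not depend on $\sigma$, and their masses are bounded uniformly in $\sigma$. By Lemma C.3, the interval $[t_1,S]$ contributes at most $C_w\sqrt\sigma$ to $\mathcal E(\phi)$.

**Step 4: the cost of gathering.** In this step $t\le t_1$, and constants depend on neither $w$ nor $\sigma$. Put
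$$D=\theta r+G\le ur+G,\qquad A_t=\|\nabla G_t/D_t\|_{L^2(p_t)}.$$
Here $b^{g^j}=\nu\nabla\log g^j+\psi^j$. So (C.4) gives $|b^\phi-b^s|\le\nu|\nabla G|/D+C(1+|x|)$, and therefore
$$\|b^\phi_t-b^s_t\|_{L^2(p_t)}\le\nu A_t+C. \tag{C.6}$$

We control $A_t$ through the nonnegative Schwartz function $\ell=\log(D/(\theta r))$. It satisfies $\ell_0\le\log(1/\theta)$ and
$$\partial_t\ell=\frac{\partial_tG}D-\frac GD\,\partial_t\log r,\qquad \nabla\ell=\frac{\nabla G}D-\frac GD\nabla\log r .$$
We have $|\partial_tG+\frac\nu2\Delta G|\le CG$ and $0\le G/D\le1$. Also $|s|^2+|\nabla\log r|^2+|\partial_t\log r|\le C(1+|x|^2)$, which has bounded integral under $p_t$. Using $\partial_tp=-\frac12\Delta p$, we obtain
$$\frac d{dt}\int\ell p=\int p\,\partial_t\ell+\frac12\int p\,s\cdot\nabla\ell\le-\frac\nu2\int\frac{p\,\Delta G}D+CA_t+C .$$
Integration by parts gives
$$-\int\frac{p\,\Delta G}D=\int p\,\frac{\nabla G}D\cdot\Big(s-\frac{\nabla G}D-\frac{\theta r}D\nabla\log r\Big)\le-A_t^2+CA_t .$$

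Now integrate over $[0,t_1]$, using $\ell\ge0$ and $t_1\le w/\nu$. With $I=\int_0^{t_1}A_t^2dt$, this yields
$$\tfrac\nu2I\le\log(1/\theta)+C\sqrt{wI}+Cw .$$
Hence $\frac\nu2I\le\log(1/\theta)+C\sqrt w$. By (C.6), the interval $[0,t_1]$ contributes at most $\log(1/\theta)+C\sqrt w$ to $\mathcal E(\phi)$.

Since $\log(1/\theta)<\delta$, Steps 3 and 4 give $\mathcal E(\phi)\le\delta$ once $w$, and then $\sigma$, is small.

**Step 5: the output.** Let $E$ be the ball of radius $\sqrt\sigma$ about $z_S$. As $\sigma\to0$, we have $q(E)\to0$. By (C.3), the mass of $e^{-(1-\lambda_S)\mu}G_S$ outside $E$ also tends to zero.

All centers stay in a fixed bounded set and equal $z_t$ for $t\ge2w/\nu$. So in the iterated limit, $\log(m^j_S/m^j_0)\to\int U_t(z_t)dt$ uniformly in $j$. Lemma C.2, (C.5) and bounded convergence now give
$$\liminf Q^\phi(E)\ge\Gamma:=a\,e^{\mathcal J(z)}\int_{\mathcal B_R}r_0,\qquad \limsup Q^\phi(E^c)\le Z\big(1-a\pi_*(\mathcal B_R)\big).$$
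Since $\mathrm{TV}(\widehat q^{\,\phi},q)\ge\widehat q^{\,\phi}(E)-q(E)$,
$$\mathrm{Err}(\delta)\ge\frac\Gamma{\Gamma+Z(1-a\pi_*(\mathcal B_R))}.$$
Let $R\to\infty$, $\mathcal J(z)\to\log K$, $\theta\downarrow e^{-\delta}$ and $a\uparrow1-e^{-\delta}$. The right side tends to
$$\frac{(e^\delta-1)Z_0K}{Z+(e^\delta-1)Z_0K},$$
or to $1$ if $Z_0K=\infty$. Since $e^\delta-1\ge\delta$, part (ii) follows. Parts (i) and (ii) together give (4.1). ∎

### C.4 Proof of Theorem 4.3

Let $L=\sup\|\nabla^2\mu\|_{\rm op}$.

**Stability.** Inside the window of (a), we have $\lambda_0=0$, $\lambda'\ge0$ and $0\le\lambda\le1$. Hence $M_0=1$ and $K\le e^{nLS/2}$, and Theorem 4.1(i) applies.

**A common feature of the unstable cases.** Each of them satisfies
$$\lambda_S>1,\qquad\text{or}\qquad\lambda_t'+L\lambda_t^2<0\ \text{ on some interval}. \tag{C.7}$$
Indeed, $\eta<(\nu-1)/(2\nu)$ means $\lambda_S>1$. If the second alternative fails, then $\lambda_t\exp(L\int_0^t\lambda)$ is nondecreasing. This is impossible in (a) with $\eta>1$, where $\lambda_0=0>\lambda_S$. It is also impossible in (b), where $\lambda$ is positive and later zero.

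Since $\mu\ge0$, we have $|\nabla\mu|^2\le2L\mu$, and so
$$U_t\ge-\tfrac12nL|\lambda_t|-(\lambda_t'+L\lambda_t^2)\mu .$$
As $\mu$ is unbounded, (C.7) gives a $w\in(0,v_*]$ with $w/\nu<S$ such that $\mathcal J$ is unbounded above over smooth paths that stay at the origin on $[0,w/\nu]$.

**Proof of (4.2).** Fix this $w$. Use one packet that follows such a path $z$, with the variance schedule of Step 2. For small $m_0$, Lemma C.2 applies with $\theta=\frac12$. On $[0,t_1]$, Lemma C.3 bounds the squared score error by
$$C\min\{v_t^{1/4},m_0v_t^{-2}\}\le Cm_0^{1/9},$$
with $C$ independent of $m_0$, $z$ and $\sigma$. Fix $m_0$ so that this is at most $\varepsilon^2$. On $[t_1,S]$ the squared error is at most $C_z\sqrt\sigma$.

As in Step 5, when $\sigma\to0$ we have
$$q(E)\to0,\qquad \limsup Q^\phi(E^c)\le Z,\qquad \liminf Q^\phi(E)\ge c\,m_0e^{\mathcal J(z)}.$$
The constant $c>0$ accounts for the interval $[0,w/\nu]$ and does not depend on $z$. Choose $z$ with $\mathcal J(z)$ large, and then $\sigma$ small. This proves (4.2), which implies total instability. ∎

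## D Proofs for Section 5

### D.1 Proof of Corollary 5.1

Here $\lambda=(1-\eta)\alpha$ and
$$U_t(x)=\tfrac{\lambda_t}2\operatorname{tr}H-\tfrac12(x-x_*)^\top(\lambda_t^2H^2+\lambda_t'H)(x-x_*).$$
For $\eta\in[0,1]$ we have $\lambda'\ge0$ and $\lambda_S\le1$. Thus $\overline U_t=\frac{\lambda_t}2\operatorname{tr}H$, and the first factor in (3.4) equals $1$. This gives the formula for $K$.

Now let $\alpha\equiv1$, so that $Z_0=\mathbb E\,e^{-\lambda\mu(X+T\xi)}$ with $X\sim\pi$. For $\lambda\in[0,1]$, we have $M_0=1$, and Gaussian integration gives
$$Z_0\ge\det(I+\lambda T^2H)^{-1/2}\,\mathbb E\,e^{-\lambda\mu(X)}\ge\det(I+T^2H)^{-1/2}Z .$$
Theorem 4.1 yields the bounds on $\delta_*$.

If $\eta<0$, then $\lambda_S>1$ and $K=\infty$. If $(\eta-1)T^2\|H\|_{\rm op}\ge1$, the Gaussian integral diverges and $Z_0=\infty$. In both cases Theorem 4.1(ii) gives total instability. ∎

### D.2 Proof of Theorem 5.2

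Here $\lambda=1-\eta$, $Z=2^{-1/2}$, $M_0=1$ and $K=e^{\lambda S/2}$. Part (a) follows from Theorem 4.1(i). So does the claim about AFDPS-SDE, for which $K=1$.

**The score.** Put $V_t=1+S-t$, so that $s_t(x)=-x/V_t$. Choose $\beta\in(2\gamma,\lambda/2)$, and then $L>2$ so large that
$$\beta\Big(\frac L{L-1}\Big)^2+\frac1{4L-6}<\frac\lambda2. \tag{D.1}$$
Set $R=\sqrt{2\beta S(1+S)}$ and $R'=(LR+L+1)/(L-1)$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$\phi_t(x)=-\frac x{V_t}+L\Big(-\chi(x_2-R')\frac{x_1}{1+x_1^2},\ \ (x_2-R)_+\Big).$$
Its Lipschitz constant is bounded independently of $T$. Its second component $\phi^{(2)}$ does not depend on $x_1$, and $\phi^{(2)}\ge L+1$ when $x_2\ge R'$.

We have $|\phi-s|^2\le L^2(1+(x_2-R)^2)\mathbf 1\{x_2>R\}$. Therefore, for large $S$,
$$\|\phi_t-s_t\|_{L^2(p_t)}^2\le L^2(1+V_t)e^{-R^2/(2V_t)}\le L^2(2+S)e^{-\beta S}\le e^{-2\gamma S}.$$

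**The mass above $R'$ is exponentially large.** Let $dY=\phi\,dt+dB$ with $Y(0)\sim p_0$. By Lemma 3.1, $Q^\phi(E)=\mathbb E[\Lambda\mathbf 1\{Y(S)\in E\}]$, where
$$\log\Lambda=\frac{\lambda S}2-\frac\lambda2Y_1(0)^2-\frac{\lambda^2}2\int_0^SY_1^2\,dt-\frac{1-\lambda}2Y_1(S)^2 .$$
Let $\mathcal A$ be the event that $|Y_1(0)|\le1$ and $Y_2(t)\ge R'+1$ for all $t$. It is independent of the Brownian motion driving $Y_1$. Brownian motion with unit drift ever falls one unit below its start with probability $e^{-2}$. By comparison,
$$\mathbb P(\mathcal A)\ge(1-e^{-2})\,\mathbb P\big(|Y_1(0)|\le1,\ Y_2(0)\ge R'+2\big)\ge\exp\Big(-\beta\big(\tfrac L{L-1}\big)^2S-O(\log S)\Big).$$

On $\mathcal A$, the drift of $Y_1$ at $y$ is $-y/V_t-Ly/(1+y^2)$. The corresponding generator, applied to $y^2+y^4/2$, is at most $1-(2L-3)y^2$. Hence
$$\mathbb E\Big[\tfrac12Y_1(S)^4+(2L-3)\int_0^SY_1^2\,dt\ \Big|\ \mathcal A\Big]\le S+\tfrac32 .$$
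Jensen's inequality gives
$$\mathbb E[\Lambda\mid\mathcal A]\ge\exp\Big(\frac{\lambda S}2-\frac S{4L-6}-O(\sqrt S)\Big).$$
By (D.1), there is a $c>0$ such that $Q^\phi(x_2>R')\ge e^{2cS}$ for large $S$.

**The mass below $R'$ is at most $Z$.** Let $h_t(y)=\exp(k_t-a_ty^2/2)$, where
$$a'=a^2+2a/V-\lambda^2,\quad a_S=1-\lambda,\qquad k'=(a-\lambda)/2,\quad k_S=0 .$$
In backward time the interval $[0,1]$ is invariant for $a$, so $a_t\in[0,1]$. The function $h$ solves
$$\partial_th+\tfrac12h''-(y/V_t)h'+Uh=0,$$
which is the adjoint of the equation for $r$. Integration by parts therefore gives $\int r_0h_0=\int r_Sh_S=Z$.

Put $f_t(x)=h_t(x_1)\exp(-\int_0^{x_2-R'}\chi)$. With $\chi$ evaluated at $x_2-R'$,
$$\frac{(\partial_t+\frac12\Delta+\phi\cdot\nabla+U)f}f=\frac{L\chi a_tx_1^2}{1+x_1^2}+\frac{\chi^2-\chi'}2-\chi\phi^{(2)}\le\chi\big(L+\tfrac12-\phi^{(2)}\big)\le0 .$$
So $f_t(Y(t))e^{\int_0^tU}$ is a nonnegative supermartingale from each starting point. Since $f_S=e^{-(1-\lambda)\mu}$ on $\{x_2\le R'\}$, we obtain
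$$Q^\phi(x_2\le R')\le\int r_0f_0\le\int r_0h_0=Z.$$

**Conclusion.** The two estimates give $\widehat q^{\,\phi}(x_2>R')\ge1-e^{-2cS}$, whereas $q(x_2>R')\le e^{-\beta S^2}$. This proves (b) for large $S$.

Finally, suppose the initial law is $\mathcal N(0,SI_2)$. Its density is at most $(1+1/S)p_0$, so the bound on the mass below $R'$ changes by at most this factor. The estimate for $\mathbb P(\mathcal A)$ changes only in its $O(\log S)$ term. The same lower bound follows. ∎
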